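# A Short Proof of Identification in the Separable Representative Consumer Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Natarajan, Teo and Cheng (2022) show that finitely many pricing experiments determine the derivatives of a separable perturbation function, when these are Lipschitz, up to a constant shift and a small error. We give a short, self-contained proof for markets with $n\ge2$ products, a restriction that is necessary. The core of the proof is one inequality, evaluated along $n$ edges of the demand simplex. With exact demand data, under their sampling model and within their sample size, it improves the error from $O(\epsilon)$ to $O(\epsilon^2)$. If the experiments can be designed to induce chosen demands, $O(n/\epsilon)$ of them give error $O(\epsilon)$, and this order is optimal in the worst case. For nondecreasing derivatives, the same argument recovers their profit guarantee under bounded demand noise.

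**Key words:** Representative Consumer Model, Pricing Experiments, Identification, Sample Complexity

## 1. Introduction

A seller who tests several price vectors sees only a few points of her demand function. To price well, she must predict demand at prices she has not tested. This leads to a basic question: if two demand models agree on all her experiments, how different can they be?

Yan et al. (2022) answer this question for separable representative consumer models. Their main result is their Theorem 4 (we follow the numbering of their manuscript). It says that, after enough random experiments, any Lipschitz model that fits the data is within $O(\epsilon)$ of a constant shift of the true one. When demands fall uniformly over the cells of a certain grid, the expected number of experiments needed is

$$O\big(k(n+1)^k\log(n+1)\big),\qquad k=\lceil 1/\epsilon^2\rceil. \tag{1}$$

Their proof covers the simplex by means of the approximate Carathéodory theorem and attaches a shift to each experiment. For each pair of grid points, a pigeonhole argument constructs a third point that shares a coordinate with each of the two. The shifts are compared through experiments near these three points, and the comparison is then extended to the whole simplex.

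### 1.1. Identification from the Edges of the Simplex

We avoid this construction by taking the shared coordinate to be zero. When product 1 sells nothing, any other alternative can still have any market share in $[0,1]$. The error of every other alternative, at every share, can therefore be compared directly with a single number, the error of product 1 at share zero. This number is the constant shift. One more comparison deals with product 1 itself.

The contributions of this paper are the following.

- We prove a deterministic identification bound in a few lines, for $n\ge2$, Lipschitz derivatives and exact data (Theorem 1). It contains Theorems 2 and 3 of Yan et al.
- We deduce their Theorem 4, including the sample size (1), with the smaller threshold $12D\epsilon^2$, where $D$ is the Lipschitz constant (Theorem 2).
- We obtain their Theorem 5, on bounded noise, from the same inequality (Theorem 3). We also determine the worst-case order of the number of designed experiments for exact data (Corollary 1 and Proposition 1).

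Section 2 reviews related work, and Section 3 sets up the model. Section 4 contains the results and the whole proof of the main theorem. Section 5 concludes. The remaining proofs are in Appendix A, and Appendix B gives two examples that explain the hypotheses.

## 2. Literature Review

### 2.1. Identification of the Choice Model

Hofbauer and Sandholm (2002) represent additive random utility models through a convex perturbation of expected utility. Separable perturbations arise in the marginal distribution model of Natarajan et al. (2009) and in the axiomatic work of Fudenberg et al. (2015). Allen and Rehbeck (2019) study nonparametric identification of perturbed utility models from variation in product attributes. More recently, Lin et al. (2026) give identification conditions for perturbations built from a finite basis.

The closest work is Yan et al. (2022). The model, the fitting conditions, the sampling scheme and the estimator below are theirs. So is the idea of comparing errors through demand vectors with a common coordinate, of which our argument is a variant. A related observation, that equal positive shares force equal Lagrange multipliers, appears in the characterization of assortment data by Ruan et al. (2022). Ruan et al. also mention a 2022 study of pricing experiments by Liu et al., which we have not consulted. We know of no earlier simplification of the proof of Yan et al.

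### 2.2. Related Techniques

Setting a variable to zero is a classical way to solve functional equations with several unknown functions (cf. Aczél (1966)). Nearest grid points in the simplex are studied in detail by Bomze et al. (2014), and Lemma 1 below is an elementary fact of this kind. Our waiting-time estimate is the usual coupon collector argument (cf. Ferrante and Saltalamacchia (2014)). Our lower bound uses the standard device of hiding a bump between sample points. We prove what we need from each of these.

## 3. Prices and Demand in a Representative Consumer Model

There are $n$ products and an outside option, indexed by $0$. Let

$$S=\Big\{\boldsymbol x\in\mathbb R_+^{n+1}:\sum_{j=0}^n x_j=1\Big\},$$

with vertices $\boldsymbol e_0,\dots,\boldsymbol e_n$. As in Yan et al., the price sensitivity is one, $p_0=0$, and base utilities are absorbed into convex differentiable functions $C_0,\dots,C_n$. The demand at prices $\boldsymbol p$ minimizes $\sum_{j=0}^n\big(p_jx_j+C_j(x_j)\big)$ over $S$. An interior point is optimal exactly when

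$$p_j=C_0'(x_0)-C_j'(x_j),\qquad j=1,\dots,n. \tag{2}$$

With unit costs $w_j$, the seller's profit as a function of demand is therefore

$$\Pi_{\boldsymbol C}(\boldsymbol x)=\sum_{j=1}^n x_j\big(C_0'(x_0)-C_j'(x_j)-w_j\big). \tag{3}$$

Adding one constant to all the $C_j'$ changes neither (2) nor (3). Identification up to such a shift is thus the most one can ask for, and it suffices for pricing.

## 4. A Direct Approach to Identification and Estimation

Experiment $t$ has prices $\boldsymbol p_t$ and demand $\boldsymbol x_t\in S$. We compare the true derivatives $\boldsymbol C'=(C_0',\dots,C_n')$ with a candidate $\bar{\boldsymbol C}'$ under two assumptions, both used by Yan et al.

**Assumption 1.** Every pair $(\boldsymbol p_t,\boldsymbol x_t)$ satisfies (2). This is automatic for interior demands.

**Assumption 2.** All $C_j'$ and $\bar C_j'$ are $D$-Lipschitz on $(0,1)$.

We extend these functions to $[0,1]$ by continuity, which preserves the Lipschitz constant.

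### 4.1. Identification from Exact Demand

The candidate *fits* the experiments if

$$p_{tj}=\bar C_0'(x_{t0})-\bar C_j'(x_{tj})\qquad\text{for all } t \text{ and } j=1,\dots,n. \tag{4}$$

This is condition (9) of Yan et al. Write $g_j=\bar C_j'-C_j'$.

**Definition 1.** The candidate is a *constant shift of $\boldsymbol C'$ within $\theta$* if there is one constant $\Delta$ such that $|g_j(s)-\Delta|\le\theta$ for all $j=0,\dots,n$ and all $s\in[0,1]$.

Let $E$ be the union of the $n$ edges of $S$ that meet at the outside option:

$$E=\{(1-s)\boldsymbol e_0+s\boldsymbol e_j:\ 0\le s\le1,\ 1\le j\le n\}.$$

**Theorem 1.** *Let $n\ge2$, let Assumptions 1 and 2 hold, and let $\bar{\boldsymbol C}'$ fit the experiments. Suppose that every $\boldsymbol y\in E$ satisfies $\|\boldsymbol y-\boldsymbol x_t\|_\infty\le\delta$ for some $t$. Then $\bar{\boldsymbol C}'$ is a constant shift of $\boldsymbol C'$ within $8D\delta$.*

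*Proof:* Subtracting (2) from (4) gives $g_0(x_{t0})=g_1(x_{t1})=\dots=g_n(x_{tn})$ for every $t$. Each $g_j$ is $2D$-Lipschitz, so with $\rho=4D\delta$,

$$|g_i(y_i)-g_j(y_j)|\le\rho\qquad\text{for all }\boldsymbol y\in E\text{ and all } i,j. \tag{5}$$

Set $\Delta=g_1(0)$ and let $s\in[0,1]$. For $j\ne1$, the set $E$ contains a point with $y_j=s$ and $y_1=0$. Indeed, take $(1-s)\boldsymbol e_0+s\boldsymbol e_j$ if $j\ge2$, and $s\boldsymbol e_0+(1-s)\boldsymbol e_2$ if $j=0$. At this point (5) gives $|g_j(s)-\Delta|\le\rho$. For $j=1$, apply (5) at $(1-s)\boldsymbol e_0+s\boldsymbol e_1$ to get

$$|g_1(s)-\Delta|\le\rho+|g_0(1-s)-\Delta|\le2\rho.$$

Q.E.D.

The experiments need only lie near $E$, so all of them may have interior demands.

We next translate Theorem 1 into the sampling model of Yan et al. Fix $0<\epsilon\le1$, put $k=\lceil1/\epsilon^2\rceil$, and let

$$G=\{\boldsymbol c\in S: k\boldsymbol c\in\mathbb Z^{n+1}\}.$$

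Every point of $G$ is an average of $k$ vertices, so $|G|\le(n+1)^k$. An experiment *collects* the point of $G$ nearest to its demand in Euclidean distance, with ties broken by a fixed rule. As in their derivation of (1), demands are *uniformly generated* if all points of $G$ are equally likely to be collected.

**Lemma 1.** *If $\boldsymbol c$ is a point of $G$ nearest to $\boldsymbol x\in S$, then $\|\boldsymbol x-\boldsymbol c\|_\infty\le1/k$.*

*Proof:* Suppose $\boldsymbol d=\boldsymbol x-\boldsymbol c\ne\boldsymbol 0$. Its coordinates sum to zero, so the largest, $d_i$, is positive and the smallest, $d_l$, is negative. Then $c_l>0$, and hence $\boldsymbol c'=\boldsymbol c+(\boldsymbol e_i-\boldsymbol e_l)/k$ lies in $G$. It follows that

$$0\le\|\boldsymbol x-\boldsymbol c'\|_2^2-\|\boldsymbol x-\boldsymbol c\|_2^2=\frac2k\Big(\frac1k-(d_i-d_l)\Big).$$

Thus $\|\boldsymbol d\|_\infty\le d_i-d_l\le1/k$. Q.E.D.

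The set $G\cap E$ has $nk+1$ points. Let $\tau$ be the number of experiments performed until all of them have been collected.

**Theorem 2 (Main Theorem).** *Let $n\ge2$, and let Assumptions 1 and 2 hold.*

*(i) If $T\ge\tau$ and $\bar{\boldsymbol C}'$ fits the first $T$ experiments, then $\bar{\boldsymbol C}'$ is a constant shift of $\boldsymbol C'$ within $12D/k\le12D\epsilon^2$.*

*(ii) Suppose the experiments are independent, and each collects any given point of $G\cap E$ with probability at least $q>0$. Then*

$$\mathbb E[\tau]\le\frac{1+\log(nk+1)}{q},\qquad \mathbb P(\tau>T)\le(nk+1)e^{-qT}.$$

*In particular, for uniformly generated demands, $\mathbb E[\tau]=O\big(k(n+1)^k\log(n+1)\big)$.*

*Proof:* (i) In the norm $\|\cdot\|_\infty$, every point of $E$ is within $1/(2k)$ of a point of $G\cap E$. By Lemma 1, that point is within $1/k$ of some $\boldsymbol x_t$. Apply Theorem 1 with $\delta=3/(2k)$.

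(ii) While $r$ points are missing, each experiment collects one of them with probability at least $rq$, so the mean wait is at most $1/(rq)$. Summing over $r=1,\dots,nk+1$ bounds $\mathbb E[\tau]$. A given point is missed by $T$ experiments with probability at most $e^{-qT}$, and a union bound gives the second inequality. In the uniform case, use $1/q=|G|\le(n+1)^k$ and $nk+1\le(n+1)^k$. Q.E.D.

Since $\epsilon^2\le\epsilon$, this proves Theorem 4 of Yan et al. It also covers their nonuniform case, in which "sufficiently many" experiments means enough to collect all of $G$. That number is never smaller than $\tau$.

**Remark 1.** Yan et al. state the condition $n\ge2$ in their Claim 1, on which their proof relies, but do not repeat it in their theorems. Example 1 shows that it cannot be dropped. Example 2 shows why uniformity must refer to the cells of $G$, and not to volume, if the sample size is to be polynomial in $n$.

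Theorem 1 also handles designed experiments. Parts (i) and (ii) below give Theorems 2 and 3 of Yan et al., who assume that every interior demand is induced by some price vector.

**Corollary 1.** *Let $n\ge2$, let Assumptions 1 and 2 hold, and let $\bar{\boldsymbol C}'$ fit the experiments.*

*(i) If every interior point of $S$ is the demand of an experiment, then $\bar{\boldsymbol C}'$ is exactly a constant shift of $\boldsymbol C'$.*

*(ii) If the Euclidean balls of radius $\epsilon$ around the demands cover $S$, then $\bar{\boldsymbol C}'$ is a constant shift of $\boldsymbol C'$ within $8D\epsilon$.*

*(iii) There is a set of at most $n\lceil1/\epsilon\rceil+1$ interior points such that the conclusion of (ii) holds whenever these points are among the demands.*

As in Yan et al., the prices that induce prescribed demands depend on the unknown $\boldsymbol C'$. Part (iii) therefore counts the experiments but does not say how to find their prices. The next result shows that the count has the right order for small $\epsilon$.

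**Proposition 1.** *For every $n\ge2$ and $D>0$ there is an increasing $D$-Lipschitz $\boldsymbol C'$ with the following property. For any $T$ experiments satisfying Assumption 1, some increasing $D$-Lipschitz candidate fits them and is not a constant shift of $\boldsymbol C'$ within any*

$$\theta<\frac{D(n+1)}{32(T+n+1)}.$$

### 4.2. Estimation from Noisy Demand

Now suppose that we observe only $\hat{\boldsymbol x}_t\in S$, and that grid points are collected by these observed demands.

**Assumption 3.** For every $t$, $\|\hat{\boldsymbol x}_t-\boldsymbol x_t\|_2\le\epsilon_S$.

Yan et al. minimize the loss

$$R(\bar{\boldsymbol C}')=\max_{t\le T}\sum_{j=1}^n\big|p_{tj}-\bar C_0'(\hat x_{t0})+\bar C_j'(\hat x_{tj})\big|$$

over a class of nondecreasing functions that contains $\boldsymbol C'$. Like them, we use only the consequence $R(\bar{\boldsymbol C}')\le R(\boldsymbol C')$.

**Theorem 3.** *Let Assumptions 1–3 hold, let all $C_j'$ and $\bar C_j'$ be nondecreasing, and suppose $R(\bar{\boldsymbol C}')\le R(\boldsymbol C')$.*

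*(i) If $n\ge1$ and all of $G$ has been collected, then for every $\boldsymbol y\in S$,*

$$|\Pi_{\bar{\boldsymbol C}}(\boldsymbol y)-\Pi_{\boldsymbol C}(\boldsymbol y)|\le4D(n\epsilon_S+\epsilon^2)\le4D\sqrt{2n(n\epsilon_S^2+\epsilon^2)}.$$

*(ii) If $n\ge2$ and all of $G\cap E$ has been collected, then $\bar{\boldsymbol C}'$ is a constant shift of $\boldsymbol C'$ within $8nD\epsilon_S+6D\epsilon^2$.*

The last bound in (i) is Theorem 5 of Yan et al. Part (ii) bounds the error in the estimated derivatives themselves.

## 5. Concluding Remarks

A separable model consists of $n+1$ functions of one variable, and $n$ edges of the simplex already display every argument of every function. With at least two products, a zero share ties all these functions to one constant. Identification thus needs no covering of the whole simplex, and the grid enters only to describe how random experiments are drawn. The argument relies on separability and on the Lipschitz condition. It does not cover derivatives that are unbounded near zero, such as those of the logit model.

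## Appendix A: Proofs

### Proof of Corollary 1

(i) The hypothesis of Theorem 1 holds for every $\delta>0$, and the shift $\Delta=g_1(0)$ does not depend on $\delta$.

(ii) Since $\|\cdot\|_\infty\le\|\cdot\|_2$, Theorem 1 applies with $\delta=\epsilon$.

(iii) Divide each edge in $E$ into $\lceil1/\epsilon\rceil$ equal parts. This gives $n\lceil1/\epsilon\rceil+1$ division points, and every point of $E$ is within $\epsilon/2$ of one of them in $\|\cdot\|_\infty$. Replace each division point by an interior point within $\epsilon/2$ of it, and apply Theorem 1 with $\delta=\epsilon$. Q.E.D.

### Proof of Proposition 1

Take

$$C_0'(s)=\frac{D(1+s)}2,\qquad C_j'(s)=\frac{Ds}2\quad(j\ge1). \tag{6}$$

Suppose that, for some $j$, an open interval $I\subseteq(1/2,1)$ of length $\ell$ contains none of the shares $x_{tj}$. Define the candidate by

$$g_j(s)=\frac D4\operatorname{dist}\big(s,[0,1]\setminus I\big),\qquad g_i=0\quad(i\ne j).$$

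It fits the experiments, and all its slopes lie in $[D/4,3D/4]$. Since $g_j$ takes both values $0$ and $D\ell/8$, the candidate is not a constant shift within any $\theta<D\ell/16$.

A demand vector has at most one coordinate above $1/2$. Hence, for some $j$, at most $T/(n+1)$ of the shares $x_{tj}$ lie in $(1/2,1)$. They leave free an open interval of length

$$\ell\ge\frac{1/2}{T/(n+1)+1}=\frac{n+1}{2(T+n+1)}.$$

Q.E.D.

In both models of this proof the perturbation is strictly convex, so demand is unique and continuous in prices. The prices given by (2) are also nonnegative throughout $S$. Thus the lower bound persists if, as in Yan et al., demand must be continuous and every interior demand must be induced by nonnegative prices.

### Proof of Theorem 3

By Assumptions 1–3, each summand in $R(\boldsymbol C')$ is at most $2D\epsilon_S$. The triangle inequality then gives, for every $t$,

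$$\sum_{j=1}^n|g_j(\hat x_{tj})-g_0(\hat x_{t0})|\le R(\bar{\boldsymbol C}')+R(\boldsymbol C')\le4nD\epsilon_S.$$

In particular, any two of the numbers $g_0(\hat x_{t0}),\dots,g_n(\hat x_{tn})$ differ by at most $4nD\epsilon_S$.

The increments of $C_j'$ and $\bar C_j'$ over an interval of length $h$ both lie in $[0,Dh]$, so $g_j$ is $D$-Lipschitz. Whenever $\boldsymbol y\in S$ and $\|\boldsymbol y-\hat{\boldsymbol x}_t\|_\infty\le\delta$ for some $t$, we therefore have

$$|g_i(y_i)-g_j(y_j)|\le4nD\epsilon_S+2D\delta\qquad\text{for all } i,j. \tag{7}$$

(i) Every $\boldsymbol y\in S$ shares a nearest grid point with some $\hat{\boldsymbol x}_t$. By Lemma 1, (7) holds with $\delta=2/k\le2\epsilon^2$. From (3),

$$|\Pi_{\bar{\boldsymbol C}}(\boldsymbol y)-\Pi_{\boldsymbol C}(\boldsymbol y)|\le\sum_{j=1}^ny_j\,|g_0(y_0)-g_j(y_j)|\le4D(n\epsilon_S+\epsilon^2).$$

Finally, $(n\epsilon_S+\epsilon^2)^2\le2n^2\epsilon_S^2+2\epsilon^4\le2n(n\epsilon_S^2+\epsilon^2)$.

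(ii) As in the proof of Theorem 2(i), (7) holds on $E$ with $\delta=3/(2k)$. This gives (5) with $\rho=4nD\epsilon_S+3D\epsilon^2$. The rest of the proof of Theorem 1 uses only (5) and yields the threshold $2\rho$. Q.E.D.

## Appendix B: Examples Mentioned in Remark 1

**Example 1 (One product).** Let $n=1$, take the model (6), and set $g_1(s)=Ds/4$ and $g_0(s)=D(1-s)/4$. The candidate is increasing and $D$-Lipschitz. Since $x_0=1-x_1$, we have $g_0(x_0)=g_1(x_1)$ throughout $S$, so the candidate fits every experiment. Yet it is not a constant shift within any $\theta<D/8$.

**Example 2 (Demand uniform in volume).** Let $n\ge2$, take the model (6), and draw the demands independently from the uniform measure on $S$. Then $\mathbb P(x_{t1}>1/2)=2^{-n}$. With probability at least $1-T2^{-n}$, no share of product 1 falls in $(1/2,1)$. On this event, the proof of Proposition 1 gives a fitting candidate that is not a constant shift within any $\theta<D/32$. Such a threshold therefore requires exponentially many experiments in $n$.

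Theorem 1 still gives a guarantee under this distribution, for any model satisfying Assumptions 1 and 2. For each division point $\boldsymbol y$ in the proof of Corollary 1(iii), the set $(1-\epsilon/2)\boldsymbol y+(\epsilon/2)S$ has probability $(\epsilon/2)^n$ and lies within $\epsilon/2$ of $\boldsymbol y$ in $\|\cdot\|_\infty$. By a union bound, for $0<\beta<1$,

$$T\ge(2/\epsilon)^n\log\frac{n\lceil1/\epsilon\rceil+1}{\beta}$$

experiments give the threshold $8D\epsilon$ with probability at least $1-\beta$. For fixed $n$ and $\beta$, this count is within the bound (1) as $\epsilon\to0$.
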